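# The Optimal Tail of the Regret with Stochastically Partitioning Experts

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the stochastically partitioning experts setting of Datta, Moharir and Champati, i.i.d. points cut a $d$-dimensional cube into cells, and the cells are experts with adversarial losses. We determine, up to absolute constants, the smallest sample-path regret that can be guaranteed over $T$ rounds with probability $1-\delta$. The result covers all $T\ge2$, $d\ge1$ and $\delta\le 1/100$. The points have continuous marginals and, as in the original setting, the learner is charged the mean loss of its probability vector. Let $u=\log(1/\delta)$, and cap all rates at $T$. For an unknown distribution, the optimal regret is $\sqrt{dT(\log T+u/\log u)}$. For every known distribution, however its coordinates depend on each other, it is $\sqrt{dT\log T}+\sqrt T\,(du)^{1/4}$. We also find the optimal rates when the learner knows only that the coordinates are independent or that the marginals are uniform, and when it sees any number of additional points in advance. The upper bounds are attained for all $\delta$ at once, by an algorithm that is not computationally efficient.

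## 1 INTRODUCTION

In decision-theoretic online learning [Freund and Schapire, 1997], a learner repeatedly spreads unit mass over a set of experts and pays their average loss. With $K$ fixed experts, Hedge stays within $O(\sqrt{T\log K})$ of the best one over $T$ rounds. Gofer et al. [2013] allowed experts to branch into clones that inherit their past losses. When the branching is adversarial, $K$ branchings can force regret of order $\sqrt{TK}$.

Datta et al. [2025] made the branching random. In each round, a random point of a $d$-dimensional cube contributes $d$ axis-parallel cuts, and the experts are the cells of the resulting grid. The regret is now a random variable. For their algorithm Hedge-G, they found a tension between tuning for its mean and tuning for its tail. For the adaptive variant AdaHedge-G, they gave the bound $O(\log T\sqrt{T\log T})$ with probability $1-T^{-c}$, and they asked for a tighter bound when $d>1$. Their lower bound, $\Omega(\sqrt{dT\log T})$, does not involve the confidence level.

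In this paper, we determine how far such high probability guarantees can be improved. The answer depends on what the learner knows about the distribution of the points, although this knowledge does not affect the order of the expected regret.

### 1.1 MOTIVATING APPLICATIONS

The setting was introduced to model threshold selection in out-of-distribution detection and hierarchical inference, where each point is a vector of scores produced by a classifier. Two features of these applications suggest our questions. Scores computed from the same input are dependent, so we compare independent and dependent coordinates. Scores can also be computed on unlabeled inputs before deployment, so we let the learner see $N$ *calibration points* in advance. The original setting is the case $N=0$.

### 1.2 OUR CONTRIBUTIONS

We prove matching lower and upper bounds in $T$, $d$, $N$ and $\delta\le1/100$ for distributions with continuous marginals (Theorem 3.1). For $N=0$, they determine the best achievable probability that the regret exceeds $x\sqrt T$. For $x$ between a large multiple of $\sqrt{d\log T}$ and a small multiple of $\sqrt T$, this probability is $e^{-\Theta(J)}$, with $J$ as follows.

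| What the learner knows | $J$ |
|---|---|
| The distribution (any fixed one) | $x^4/d$ |
| That the coordinates are independent | $x^2\log(x^2/d)$ |
| That the marginals are uniform | $x^4/d^2$ |
| Nothing further | $(x^2/d)\log(x^2/d)$ |

– Knowing the distribution changes the shape of the tail. For example, with $d=1$ and $\delta=e^{-T}$, the optimal regret is $\Theta(T^{3/4})$ for a known distribution and $\Theta(T/\sqrt{\log T})$ for an unknown one.

– Unknown dependence between the coordinates divides the exponent by $d$. Dependence costs nothing when the whole distribution is known.

– Let $u=\log(1/\delta)\ge d\log^2T$ and $du=o(T^2)$. Matching the known-distribution rate takes $T e^{\Theta(\sqrt{du})}$ calibration points in general, and $Te^{\Theta(\sqrt{u/d})}$ for independent coordinates.

– Up to constants, the problem has no trade-off between mean and tail. One algorithm is optimal in expectation and at every confidence level.

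## 2 RELATED WORK

Lazaric and Munos [2009] studied prediction with i.i.d. features and adversarial labels, and we borrow their idea of restarting on epochs of doubling length. Wu et al. [2023] introduced stochastic sequential covers. For classes that include thresholds, they built covers of log-size $O(\log T+\log(1/\delta))$ by dividing mass equally at each branching. Wu and Szpankowski [2026] extended this bound to every class of fixed VC dimension. Applying either result to each coordinate and running Hedge gives regret $O(\sqrt{dT\log(T/\delta)})$ in our setting. This is the best earlier bound we know for arbitrary distributions. It already removes the extra logarithm from the AdaHedge-G bound, so we claim no novelty for the rate at $\delta=T^{-c}$. Our contribution is the optimal dependence on $\delta$, which is smaller, together with the lower bounds.

Golovnev et al. [2019] separated known from unknown feature distributions in batch learning. Livni and Singla [2026] quantified the effect of a random preview on expected regret in online classification. In contrast, the separations here appear only in the tail. We measure them by minimax quantiles, which Ma et al. [2024] studied for statistical estimation.

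Several of our tools are standard. The aggregation rule is Prod [Cesa-Bianchi et al., 2007] with a mixture over learning rates, as in Chernov and Vovk [2010] and Koolen and van Erven [2015]. Appendix A uses the depth generating function of random binary search trees [Jabbour-Hattab, 2001]. Appendix B uses a union bound in the style of sample compression [Littlestone and Warmuth, 1986].

Our lower bounds play blocks of coin flips along a binary search, as in Ben-David et al. [2009] and the related bound of Gofer et al. [2013]. Placing the distribution on a hidden branch of a search tree is an idea used by Bousquet et al. [2021] and Wu and Szpankowski [2026]. The task here is to find how likely i.i.d. points are to carry out such a search without revealing its direction.

## 3 STOCHASTICALLY PARTITIONING EXPERTS SETTING

Let $\mu$ be a distribution on $\mathbb B=[0,1]^d$ with continuous marginals, and write $x^j$ for the $j$th coordinate of $x$. The points $G_1,\dots,G_N,X_1,\dots,X_T$ are i.i.d. with law $\mu$. The learner sees the calibration points $G_i$ before round 1, and they make no cuts.

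The axis-parallel hyperplanes through $X_1,\dots,X_t$ divide $\mathbb B$ into a set $\mathcal B_t$ of $(t+1)^d$ cells. In round $t$, the learner sees $X_t$ and chooses a probability vector $\boldsymbol p_t$ on $\mathcal B_t$, possibly using private randomness. It then sees $\boldsymbol l_t\in[0,1]^{\mathcal B_t}$. For a final cell $C\in\mathcal B_T$, let $C_t\in\mathcal B_t$ be the cell containing it. The *sample-path regret* is

$$\hat R_T=\sum_{t=1}^T\langle \boldsymbol p_t,\boldsymbol l_t\rangle-\min_{C\in\mathcal B_T}\sum_{t=1}^T l_t(C_t).$$

As in Datta et al. [2025], an adversary is a deterministic map from the coordinatewise relative order of $X_1,\dots,X_T$ to loss sequences. For a class $\mathcal P$ of distributions, let $R^*(\mathcal P)$ be the infimum of all $r$ such that some learner has $\mathbb P(\hat R_T>r)\le\delta$ for every $\mu\in\mathcal P$ and every adversary. The learner may know $T,d,N,\delta$ and $\mathcal P$.

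Logarithms are natural, and $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants. Throughout,

$$u=\log(1/\delta),\qquad \rho=N/T.$$

**Theorem 3.1.** *For all $T\ge2$, $d\ge1$, $N\ge0$ and $0<\delta\le1/100$,*

$$R^*(\mathcal P)\asymp\min\Big\{T,\ \sqrt{T\big(d\log T+\sqrt{du}+\Gamma\big)}\Big\},\tag{1}$$

*for each of the following classes of distributions with continuous marginals.*

| Class $\mathcal P$ | $\Gamma$ |
|---|---|
| $\{\mu\}$, for any single $\mu$ | $0$ |
| $\mathcal P_{\rm ind}$: independent coordinates | $u/\log(e+u/d+\rho)$ |
| $\mathcal P_{\rm unif}$: uniform marginals | $du/(\sqrt u+\log(1+\rho))$ |
| $\mathcal P_{\rm all}$: no further restriction | $du/\log(e+u+\rho)$ |

Section 4 proves the upper bounds, and Section 5 proves the lower bounds.

*Remark 1:* The theorem is insensitive to the adversary's information. The upper bounds hold on an event that depends only on the points and the learner's private randomness, for all loss sequences at once. In the lower bounds, $\boldsymbol l_t$ depends only on the relative order of $X_1,\dots,X_t$.

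*Remark 2:* A learner that draws one expert from $\boldsymbol p_t$ and pays its realized loss has an additional fluctuation of order up to $\sqrt{Tu}$. That fluctuation is not part of $\hat R_T$.

## 4 THE GUIDED-PROD ALGORITHM: REGRET ANALYSIS

A *guide* $g$ is a rule that names a cell $g_t\in\mathcal B_t$ using the points seen so far. It *follows* $C\in\mathcal B_T$ in round $t$ if $g_t=C_t$. Whenever the instructions of a guide fail to specify a cell, it names a default one.

Divide time into epochs $\{n+1,\dots,\min(2n+1,T)\}$, for $n=0,1,3,7,\dots$ with $n<T$. Each epoch has a countable family of guides with positive prior weights $\pi(g)$ of total at most one. The *cost* of $g$ is $\log(1/\pi(g))$.

**Algorithm 1** Guided-Prod, in an epoch of length $\tau$

1. For all guides $g$ and integers $k\ge1$, set $w(g,k)=2^{-k}\pi(g)$ and $\eta_k=\sqrt{k/\tau}$.
2. In round $t$, give each cell $V\in\mathcal B_t$ probability proportional to $\sum_{g:g_t=V}\sum_k w(g,k)\tanh\eta_k$.
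3. Observe $\boldsymbol l_t$ and let $\Delta_t(g)=\langle\boldsymbol p_t,\boldsymbol l_t\rangle-l_t(g_t)$.
4. Multiply $w(g,k)$ by $1+\Delta_t(g)\tanh\eta_k$, and return to step 2 for the next round.

**Lemma 4.1.** *Suppose that, in every epoch, every final cell is followed throughout the epoch by a guide of cost at most $\Lambda$, where $\Lambda\ge1$. Then $\hat R_T\le16\sqrt{\Lambda T}$ for every loss sequence.*

*Proof.* Step 2 gives $\sum_{g,k}w(g,k)\Delta_t(g)\tanh\eta_k=0$, so the total weight stays at most one. For $|y|\le1$, convexity gives

$$1+y\tanh\eta\ge e^{\eta y}/\cosh\eta\ge e^{\eta y-\eta^2/2}.$$

At the end of the epoch, therefore, $2^{-k}\pi(g)\exp(\eta_k\sum_t\Delta_t(g)-k/2)\le1$. For a guide of cost at most $\Lambda$, taking $k=\lceil\Lambda\rceil$ yields $\sum_t\Delta_t(g)\le4\sqrt{\Lambda\tau}$. Apply this to guides following the best final cell. The square roots of the epoch lengths sum to at most $4\sqrt T$. □

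It remains to construct cheap guides. If $d>T$ or $du>T^2$, the upper bound in (1) follows from $\hat R_T\le T$. In this section and the appendices, we therefore assume

$$d\le T,\qquad u\ge1,\qquad du\le T^2.\tag{2}$$

Every guide carries binary strings $\sigma_1,\dots,\sigma_d$. Its prior weight includes the factor $\prod_j2^{-2|\sigma_j|-1}$, which sums to one over all choices of strings.

**Splitting guides.** For the epoch starting in round $n+1$, such a guide chooses $M\in\{0,\dots,N\}$. In each coordinate $j$, it also chooses one of the $M+n+1$ gaps formed by $G_1^j,\dots,G_M^j,X_1^j,\dots,X_n^j$. When a new point splits its current gap in coordinate $j$, it reads the next bit of $\sigma_j$ to decide which part to keep. It names the cell containing the product of its gaps. The remaining factor of its prior weight is $[(M+1)(M+2)(M+n+1)^d]^{-1}$.

**Lemma 4.2.** *Fix $M\le N$. With probability at least $1-e^{-u}$, in every epoch every final cell is followed by a splitting guide of cost*

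$$\lesssim d\log(M+T)+\frac{du}{\log(e+u+M/T)}.$$

*If the coordinates are independent, the last term can be replaced by $u/\log(e+u/d+M/T)$.*

Splitting guides pay for the calibration points separately in each coordinate. Our second family lets one calibration point serve many coordinates.

**Bracket guides.** A cell has $2d$ faces, a lower and an upper one in each coordinate. A bracket guide chooses a list of at most $2d$ indices from $\{1,\dots,N\}$ and assigns a *bracket* to each face. In coordinate $j$, a bracket is either $G_i^j$ for a listed index $i$, or the boundary value ($0$ for the lower face and $1$ for the upper face).

The guide places its cell above $X_t^j$ if $X_t^j$ is less than the lower bracket, and below $X_t^j$ if $X_t^j$ exceeds the upper bracket. Otherwise, it reads the side from the next bit of $\sigma_j$. The remaining factor of its prior weight is

$$(2d+1)^{-(2d+1)}\prod_{i\text{ listed}}\frac1{i(i+1)}.$$

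Each of the two families has total weight at most one. The next lemma is the main step in the upper bounds.

**Lemma 4.3.** *Let $N\ge T^{12}$ and $\mu\in\mathcal P_{\rm all}$. With probability at least $1-e^{-u}$, every final cell is followed in all $T$ rounds by a bracket guide of cost*

$$\lesssim d\log T+\sqrt{du}+\frac{du}{\log N}.$$

Lemmas 4.2 and 4.3 are proved in Appendices A and B.

*Proof of the upper bounds in Theorem 3.1.* By Lemma 4.1, it suffices to find guides of cost $\lesssim d\log T+\sqrt{du}+\Gamma$ with probability at least $1-\delta$.

*Known $\mu$.* The learner simulates $N_*=\lceil T^{12}e^T\rceil$ points from $\mu$ and builds bracket guides on them. By (2), $du/\log N_*\le du/T\le\sqrt{du}$, so Lemma 4.3 gives the required cost.

*Independent coordinates.* Apply Lemma 4.2 with $M=\min\{N,\lceil Te^{\sqrt{u/d}}\rceil\}$. Then $d\log(M+T)\le d\log(3T)+\sqrt{du}$. The other term equals $\Gamma$ if $M=N$, and it is at most $\sqrt{du}$ otherwise.

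*All distributions.* If $N<T^{12}$, apply Lemma 4.2 with $M=N$. Otherwise, apply Lemma 4.3 and note that $e+u+\rho\le e+T^2+N/2\le N$.

*Uniform marginals.* Use $d$-tuples of one-dimensional bracket guides, built on $N_*$ simulated uniform points, with product weights. Apply Lemma 4.3 in each coordinate with $u+\log d\le du\le T^2$ in place of $u$. A union bound gives total cost $\lesssim d(\log T+\sqrt u)$. The bound for $\mathcal P_{\rm all}$ is also available, and

$$\min\Big\{d\sqrt u,\ \frac{du}{\log(e+u+\rho)}\Big\}\le\frac{2du}{\sqrt u+\log(1+\rho)}.$$

Finally, average the priors of the at most four families used above. This adds at most $\log4$ to each cost. □

The averaged prior does not depend on $\delta$, and the same prior serves $\mathcal P_{\rm ind}$, $\mathcal P_{\rm unif}$ and $\mathcal P_{\rm all}$. Integrating the tail bound shows that this algorithm also has expected regret $O(\sqrt{dT\log T})$.

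## 5 LOWER BOUNDS ON THE SAMPLE-PATH REGRET

Consider $K$ disjoint blocks of $n$ consecutive rounds, numbered in time order. A *question* for block $k$ labels each cell present just before the block with $0$ or $1$, using only the relative order of the earlier points $X_t$. Cells inherit the labels of their ancestors.

**Lemma 5.1.** *Fix a question for each block. Suppose that for every $b\in\{0,1\}^K$ there are $\mu_b\in\mathcal P$ and an event $E_b$ on the points, of probability at least $q$ under $\mu_b$, such that:*

*(a) on $E_b$, some final cell has labels $b_1,\dots,b_K$;*

*(b) for each $k$, the conditional law given $E_b$ of all points seen by the end of block $k$, including the calibration points, depends on $b$ only through $b_1,\dots,b_{k-1}$.*

*If $\delta\le1/100$ and $\log(1/q)\le u/12$, then $R^*(\mathcal P)\ge K\sqrt n/8$.*

*Proof.* Fix a learner. Draw an independent fair bit $\xi_t$ for each round in a block. Let $b_k$ be the majority bit of block $k$, with ties resolved as $0$. Then draw the points from $\mu_b$ conditioned on $E_b$. In round $t$ of block $k$, a cell has loss $0$ if its $k$th label equals $\xi_t$, and loss $1$ otherwise. All losses outside the blocks are zero.

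By (b), $\xi_t$ is independent of the earlier bits, the points seen up to round $t$, and the learner's private randomness, taken together. Hence

$$W=\sum_{t\text{ in a block}}\big(\langle\boldsymbol p_t,\boldsymbol l_t\rangle-\tfrac12\big)$$

is a sum of martingale differences, with mean zero and variance at most $Kn/4$. Let $U_k=|\sum_{t\text{ in block }k}(\xi_t-\frac12)|$. By (a),

$$\hat R_T\ge Y:=W+\sum_kU_k.$$

The $U_k$ are independent, with $\mathbb EU_k^2=n/4$ and $\mathbb EU_k^4\le3n^2/16$. Hölder's inequality gives $\mathbb EU_k\ge(\mathbb EU_k^2)^{3/2}/(\mathbb EU_k^4)^{1/2}\ge\sqrt n/4$. Thus $\mathbb EY\ge K\sqrt n/4$ and $\operatorname{Var}Y\le Kn$. By Cantelli's inequality,

$$\mathbb P\big(Y>K\sqrt n/8\big)\ge\frac{K}{K+64}\ge\frac1{65}.$$

Some fixed sequence $\xi$ therefore gives $\hat R_T>K\sqrt n/8$ with conditional probability at least $1/65$. This sequence fixes an adversary and a distribution $\mu_b$. For unconditioned i.i.d. points from $\mu_b$, the probability is at least $q/65\ge\delta^{1/12}/65$. This exceeds $\delta$, since $100^{11/12}>65$. □

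*Proof of the lower bounds in Theorem 3.1.* It suffices to obtain each of the three terms in (1) separately.

**The term $d\log T$.** Let $h=\lfloor T/2\rfloor$, $K=\min\{h,\lfloor d\log_2(h+1)\rfloor\}$ and $n=\lfloor h/K\rfloor$. Label the $(h+1)^d$ cells of $\mathcal B_h$ by their grid positions so that every vector in $\{0,1\}^K$ occurs, and place the blocks after round $h$. Lemma 5.1 applies with any fixed $\mu\in\mathcal P$ and $q=1$. It gives

$$R^*(\mathcal P)\gtrsim\min\{T,\sqrt{dT\log T}\}.\tag{3}$$

**A search in every coordinate.** Let $m\ge1$ be an integer with $2md\le T$. Set $n=\lfloor T/(2md)\rfloor$ and $w=dn\ge T/(4m)$. Use $m$ consecutive phases. Phase $i$ consists of a *window* of $w$ rounds, followed by blocks $(i,1),\dots,(i,d)$ of $n$ rounds each. Window $i$ will supply a *pivot* $Z_{ij}$, the $j$th coordinate of one of its points. The question for block $(i,j)$ gives label $1$ to the cells above $Z_{ij}$ in coordinate $j$. Here $K=md$, so whenever Lemma 5.1 applies,

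$$R^*(\mathcal P)\ge\sqrt{mdT}/16.\tag{4}$$

Given an interval $I$ and bits $b=(b_{ij})$, set $I_{1j}=I$. Let $H_{ij}$ be the open middle third of $I_{ij}$. Let $I_{i+1,j}$ be the upper third of $I_{ij}$ if $b_{ij}=1$, and the lower third otherwise. Then $H_{ij}$ depends only on the bits of phases before $i$.

Suppose that $F_j(Z_{ij})\in H_{ij}$ for all $i,j$, where each $F_j$ is nondecreasing. The intervals $H_{ij}$ with $b_{ij}=1$ lie below $I_{m+1,j}$, and the others lie above it. So, in each coordinate, every pivot with bit $1$ is smaller than every pivot with bit $0$. This implies condition (a).

*Known $\mu$.* Take $I=[0,1]$, and let $F_j$ be the $j$th marginal distribution function. Let $Z_{ij}$ be the $j$th coordinate of the $j$th point of window $i$. Set $\mu_b=\mu$ and

$$E_b=\{F_j(Z_{ij})\in H_{ij}\text{ for all }i,j\}.$$

The constraints concern distinct points, and constraint $(i,j)$ has probability $3^{-i}$. The points remain independent after conditioning, so (b) holds. Moreover,

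$$\log(1/q)=d\,\frac{m(m+1)}2\log3\le2dm^2.\tag{5}$$

*Unknown $\mu$.* Let $S=N+T$ and $I=[1-1/S,1]$, and let $F_j$ be the identity. Define the cubes

$$H_0=[0,1-1/S]^d,\qquad H_i=\prod_jH_{ij}\quad(1\le i\le m).$$

Let $Z_{ij}$ be the largest $j$th coordinate in window $i$. Suppose that $\mu_b$ is uniform on each $H_i$, with a mass $\alpha_i$ that does not depend on $b$. Let $E_b$ be the event that each window $i$ contains exactly one point of $H_i$ and that all the other $S-m$ points, including the calibration points, lie in $H_0$. Then

$$q=\alpha_0^{S-m}\prod_{i=1}^m(w\alpha_i),\qquad \frac wS\ge\frac1{4m(1+\rho)}.$$

On $E_b$ we have $Z_{ij}\in H_{ij}$, which gives (a). Given $E_b$, the exceptional point of window $i$ has a uniform time in the window and a uniform location in $H_i$. The other points are uniform in $H_0$, and all these choices are independent. This gives (b). We now choose $\mu_b$ for each class.

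For $\mathcal P_{\rm all}$, take $\alpha_1=\dots=\alpha_m=1/S$ and $\alpha_0=1-m/S$. Since $(1-m/S)^{S-m}\ge e^{-m}$,

$$\log(1/q)\le m\log\big(4em(1+\rho)\big).\tag{6}$$

For $\mathcal P_{\rm ind}$, use the one-dimensional version of this distribution independently in each coordinate, and intersect the $d$ events. Conditions (a) and (b) hold coordinate by coordinate, and

$$\log(1/q)\le dm\log\big(4em(1+\rho)\big).\tag{7}$$

For $\mathcal P_{\rm unif}$, let $O_{ij}$ be the outer third of $I_{ij}$ that was not chosen. Put uniform mass equal to the side length on each of the cubes

$$H_0,\qquad H_i\ \text{ and }\ \prod_jO_{ij}\quad(1\le i\le m),\qquad \prod_jI_{m+1,j}.$$

In every coordinate, their sides partition $[0,1]$ up to endpoints, so $\mu_b$ has uniform marginals. Here $\alpha_0=1-1/S$ and $\alpha_i=3^{-i}/S$. Therefore,

$$\log(1/q)\le1+m\log\big(4m(1+\rho)\big)+\frac{m(m+1)}2\log3\le4m^2+m\log(1+\rho).\tag{8}$$

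**Choosing $m$.** In each case, $\log(1/q)\le u/12$ whenever $1\le m\le m_*$, with $m_*$ as follows.

| Class | Bound | $m_*$ |
|---|---|---|
| $\{\mu\}$ | (5) | $\sqrt{u/(24d)}$ |
| $\mathcal P_{\rm all}$ | (6) | $u/(60\log(e+u+\rho))$ |
| $\mathcal P_{\rm ind}$ | (7) | $u/(60d\log(e+u/d+\rho))$ |
| $\mathcal P_{\rm unif}$ | (8) | $u/(48(\sqrt u+\log(1+\rho)))$ |

For the middle two rows, use $4em(1+\rho)\le z^5$, where $z$ is the argument of the logarithm in the table. For the last row, use $m\le\sqrt u$.

Let $y=\min\{m_*,T/(2d)\}$. If $y\ge1$, then (4) with $m=\lfloor y\rfloor$ gives $R^*(\mathcal P)\gtrsim\sqrt{ydT}$. If $y<1$, the same inequality follows from (3). In both cases,

$$R^*(\mathcal P)\gtrsim\min\{T,\sqrt{Tdm_*}\}.$$

In the last three rows, $dm_*\asymp\Gamma$. In the first, $dm_*\asymp\sqrt{du}$. The first row also applies to the other three classes, since each contains the uniform distribution. □

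**Corollary 5.2.** *Let $N=0$. There are absolute constants $c_1,c_2>0$ such that, for $c_1\sqrt{d\log T}\le x\le c_2\sqrt T$, the minimax probability of $\{\hat R_T>x\sqrt T\}$ is $e^{-\Theta(J)}$, with $J$ as in Section 1.2.*

*Proof.* Put $u=\kappa J$ in (1). If $\kappa$ is a small constant and $c_1$ is sufficiently large, then $u\ge\log100$ and the upper bound is less than $x\sqrt T$. If $\kappa$ is a large constant and $c_2$ is small, the lower bound exceeds $x\sqrt T$. □

**Corollary 5.3.** *Let $T\to\infty$ with $u\ge d\log^2T$ and $du=o(T^2)$, so that the known-distribution rate is $\sqrt T(du)^{1/4}$. This rate is achievable on $\mathcal P_{\rm all}$ if and only if $\log(1+N/T)=\Omega(\sqrt{du})$. It is achievable on $\mathcal P_{\rm ind}$ if and only if $\log(1+N/T)=\Omega(\sqrt{u/d})$.*

*Proof.* The rate is $o(T)$, so by (1) it is achievable exactly when $\Gamma=O(\sqrt{du})$. Now use $\log(e+u)=o(\sqrt{du})$ and $\log(e+u/d)=o(\sqrt{u/d})$. □

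## 6 CONCLUDING REMARKS

We have characterized the high probability regret of stochastically partitioning experts up to absolute constants. In particular, for fixed $d$ and no calibration points, regret $O(\sqrt{T\log T})$ can be guaranteed exactly when $\log(1/\delta)=O(\log T\log\log T)$. Knowing the distribution extends this range to $\log(1/\delta)=O(\log^2T)$, and no further.

Three questions remain: *(i)* whether a computationally efficient algorithm attains these tails, *(ii)* what the leading constants are, and *(iii)* what the optimal tails are when the losses must come from a threshold rule applied to the current point. Our lower bounds use the general losses that the setting allows.

## A PROOF OF LEMMA 4.2

Fix an epoch and a coordinate $j$. Give the $M+n+1$ initial gaps depth zero. When a gap is split, give both parts its depth plus one. Let $D_j$ be the largest depth at the end of the epoch.

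To follow a final cell, a guide can keep the gaps containing a fixed interior point of the cell that shares no coordinate with a calibration point. It needs at most $D_j$ bits in coordinate $j$, so its cost is $\lesssim d\log(M+T)+\sum_jD_j$.

For $z\ge1$, consider the sum of $z^{\text{depth}}$ over the gaps. Suppose there are currently $h$ gaps. Given the relative order so far in coordinate $j$, the next point is equally likely to fall in each gap, by exchangeability. In conditional expectation, the sum is therefore multiplied by $1+(2z-1)/h$. The epoch has at most $n+1\le T$ rounds, and $h\ge M+n+1$. Hence

$$\mathbb Ez^{D_j}\le(M+T)\exp\Big(\frac{2zT}{M+T}\Big).$$

For $z=e+v+M/T$ with $v\ge0$, the right side is at most $(M+T)e^{2e+2v}$.

Take $v=u$. Markov's inequality and a union bound over the $d$ coordinates and at most $T$ epochs show that, with probability at least $1-e^{-u}$, all the depths satisfy

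$$D_j\le\frac{\log(M+T)+2e+3u+\log(dT)}{\log z}.$$

If the coordinates are independent, so are the $D_j$. Take $v=u/d$ and apply Markov's inequality to $z^{\sum_jD_j}$. With probability at least $1-e^{-u}$, in every epoch,

$$\sum_jD_j\le\frac{d\log(M+T)+2ed+3u+\log T}{\log z}.$$

Both claims follow, since $\log z\ge1$ and $d\le T$. □

## B PROOF OF LEMMA 4.3

We bracket the faces of a cell greedily. The idea is that slabs holding many of the points $X_t$ cannot all be hard to hit, so some early calibration point lies in enough of them to justify its cost.

Write $\delta=e^{-u}$ and $\nu=\frac12\log N\ge6\log T$. For $1\le a\le2d$, define

$$\lambda_a=\min\big\{\nu,\ 6\log T+\sqrt{u/a}\big\},\qquad\psi_a(s)=\min\{\lambda_as,\nu\},$$

$$r_a=\Big\lceil100\big(\log T+\sqrt{u/a}+u/\nu\big)\Big\rceil.$$

A *slab* is specified by a coordinate $j$ and two rounds $t,t'$, its endpoints. It consists of the $x\in\mathbb B$ with $x^j$ strictly between $X_t^j$ and $X_{t'}^j$. There are at most $T^3$ slabs.

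A *family* $A$ is a nonempty set of at most $2d$ slabs. Let $h_A(x)$ count the slabs of $A$ containing $x$, and let $\mathcal T(A)$ be the set of rounds that are not endpoints of slabs in $A$. Call $A$ *$a$-light* if

$$\mu(h_A\ge s)<e^{-\psi_a(s)}\quad\text{for every integer }s\ge1.$$

**Step 1: Two events.** With probability at least $1-\delta$, both of the following hold.

(E1) For every $a$ and every $a$-light family $A$,
$$\sum_{t\in\mathcal T(A)}\psi_a(h_A(X_t))\le2u+20|A|\log T.$$

(E2) For every family $A$ and every $s\in\{1,\dots,2d\}$ with $p:=\mu(h_A\ge s)\ge e^{-\nu}$, some index $i\le T^6/p$ has $h_A(G_i)\ge s$.

For (E1), fix $a$ and the coordinates and rounds that specify $A$. Condition on the points of the endpoint rounds. This determines $h_A$, and the remaining points are i.i.d. with law $\mu$. If $A$ is $a$-light, then for $X\sim\mu$,

$$\mathbb Ee^{\psi_a(h_A(X))/2}\le1+\sum_{s=1}^{2d}e^{-\psi_a(s)/2}\le1+2dT^{-3}\le1+\frac1T.$$

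By Markov's inequality, (E1) fails for this pair with probability at most $e\delta T^{-10|A|}$. The sum over all pairs is at most $2de\delta\sum_{k\ge1}T^{-7k}\le\delta/2$.

For (E2), condition on $X_1,\dots,X_T$. There are enough calibration points, because $T^6/p\le T^6\sqrt N\le N$. A given pair $(A,s)$ fails with probability $(1-p)^{\lfloor T^6/p\rfloor}\le e^{1-T^6}$. There are at most $2dT^{6d}\le e^{8T^2}$ pairs. Since $T^6\ge16T^2$ and $u\le T^2$, the total failure probability is at most $\delta/2$.

From now on, assume (E1) and (E2), and fix any final cell $C$.

**Step 2: Bracketing some of the faces.** The *neighbors* of the lower face of $C$ in coordinate $j$ are the rounds $t$ for which $C$ lies above $X_t^j$. Order them by the distance of $X_t^j$ from that face. Define the neighbors of an upper face symmetrically. Call a bracket *$k$-tight* if it lies on the outer side of its face and at most $k$ neighbors are nearer to the face than it is.

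**Claim.** *Among any $a\ge1$ faces of $C$, there are $s\ge1$ faces that can be given $3r_a$-tight brackets using at most one calibration index $i$, with $i\le T^6e^{\lambda_as}$.*

Write $r,\lambda,\psi$ for $r_a,\lambda_a,\psi_a$. If one of the faces has fewer than $3r$ neighbors, give it the boundary value and take $s=1$. Otherwise, divide the $3r$ nearest neighbors of each face into three consecutive groups of size $r$.

Color the rounds red or blue, independently and uniformly. For each face, we want a red round in the first group, a red round in the last group, and at least $r/4$ blue rounds in the middle group. By Hoeffding's inequality, this fails for some face with probability at most

$$2d\,(2^{1-r}+e^{-r/8})\le6T\cdot T^{-12}<1.$$

Fix a coloring that succeeds. Each face then has its own slab, whose endpoints are red rounds among its $3r$ nearest neighbors and which contains at least $r/4$ blue points. Any calibration point in this slab supplies a $3r$-tight bracket for the face.

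We build a family $A$ from these $a$ slabs, starting from the empty set, and track

$$\Phi=\sum_{t\text{ blue}}\psi(h_A(X_t)).$$

Call a blue round $t$ *saturated* if $\lambda(h_A(X_t)+1)>\nu$. Initially none is saturated, since $\lambda\le\nu$. Add slabs one at a time until at least $r/8$ blue rounds are saturated or all $a$ slabs have been added.

Each added slab contains at least $r/8$ unsaturated blue points, and each of these increases $\Phi$ by exactly $\lambda$. Since $\lambda\ge6\log T$ and $r\ge64$, the final family satisfies

$$\Phi\ge|A|\lambda r/8\ge48|A|\log T.\tag{9}$$

We also have $\Phi\ge4u$, by the following two cases.

– Suppose that at least $r/8$ blue rounds are saturated. Each has $h=h_A(X_t)\ge1$, so $\lambda h\ge\lambda(h+1)/2>\nu/2$. Thus $\Phi\ge r\nu/16\ge4u$.

– Otherwise $|A|=a$, so $\Phi\ge a\lambda r/8$. If $\lambda=\nu$, use $r\ge100u/\nu$. If not, use $\lambda\ge\sqrt{u/a}$ and $r\ge100\sqrt{u/a}$. Either way, $\Phi\ge4u$.

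Averaging this bound with (9) gives $\Phi>2u+20|A|\log T$. All blue rounds belong to $\mathcal T(A)$, so (E1) shows that $A$ is not $a$-light. Hence, for some $s$ with $1\le s\le|A|$,

$$\mu(h_A\ge s)\ge e^{-\psi(s)}=\max\{e^{-\lambda s},e^{-\nu}\}.$$

By (E2), some $G_i$ with $i\le T^6e^{\lambda s}$ lies in at least $s$ slabs of $A$. It supplies the brackets for $s$ of the corresponding faces, which proves the claim.

**Step 3: Adding up the cost.** Starting with all $2d$ faces, apply the claim repeatedly to those that have no bracket yet. At most $2d$ indices are listed. Let $\sigma_j$ record, in time order, the side on which $C$ lies for each point that falls between the two brackets of coordinate $j$. The resulting guide follows $C$ in every round.

Consider a step that starts with $a$ faces and brackets $s$ of them. Its index costs at most $2\log i+1$. It also adds at most $3r_as$ bits, each of cost at most $2$. The cost of the step is therefore

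$$\lesssim s\big(\log T+\sqrt{u/a}+u/\nu\big).$$

The expression in parentheses is nonincreasing in $a$, and the step reduces $a$ to $a-s$. The other factors of the prior weight cost $(2d+1)\log(2d+1)+d\log2\lesssim d\log T$. The total cost is

$$\lesssim d\log T+\sum_{a=1}^{2d}\Big(\log T+\sqrt{\frac ua}+\frac u\nu\Big)\lesssim d\log T+\sqrt{du}+\frac{du}{\log N}.\qquad\square$$
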